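\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\bR}{\mathbf R}
\newcommand{\bC}{\mathbf C}
\newcommand{\bF}{\mathbf F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\I}{\mathcal I}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\one}{\mathbf 1}
\newcommand{\done}{\hfill$\square$}

\title{\bf Matrix Quantile Factor Models in the Tail:\\ Optimal Estimation in Polynomial Time\\ and a Conditional Computational Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far into the tail a matrix quantile factor model can be fitted. Consider $T$ matrices of size $p_1\times p_2$, put $n=p_1p_2T$ and $L^2=\min\{p_1p_2,p_1T,p_2T\}$, and allow the quantile level $\tau$ to vanish. We assume independent errors, a bounded number of strong and bounded factors, and densities of order $\tau$ on a known interval containing the quantiles. The minimax rate for the common component is then $(\tau L^2)^{-1/2}$. We attain it in polynomial time, with no logarithmic loss and no moment condition, provided that it tends to zero, each dimension is at least a fixed power of $n$, and $\tau\ge\epsilon n^{-1/2}$ for an arbitrary fixed $\epsilon>0$. Under the standard hardness hypothesis for planted noisy XOR, no polynomial-time estimator is uniformly consistent when $\tau\le n^{-1/2-\gamma}$ for a fixed $\gamma>0$. For $p\times p\times p$ data, the statistical limit is thus $\tau\approx p^{-2}$ and the conditional computational limit is $\tau\approx p^{-3/2}$. The main tool estimates the mean of a sparse binary array in spectral norm, in the same range of sparsity and dimensions, without a rank condition.
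\end{abstract}

\section{Introduction}

We study a sequence of $p_1\times p_2$ matrices $\mathbf X_1,\dots,\mathbf X_T$ whose entrywise $\tau$-quantiles have the form $\bR\bF_t\bC'$. Kong, Liu, Yu and Zhao (2022) proposed this model. For fixed $\tau$, they proved that the global minimizer of the check loss converges at rate $L^{-1}$, which improves on applying the vector model of Chen, Dolado and Gonzalo (2021) to the flattened data. They computed it by alternating quantile regressions from a random start, and left the computation error as an open problem. In their portfolio data, the levels $0.05$ and $0.95$ gave the loadings least similar to those of a mean factor model, and they noted that this could reflect either new information or instability. We show that computation and tail estimation are closely linked.

For the tail, the matrix structure promises much more than a faster rate. About $n\tau$ observations fall below their quantiles, and the model has only $O(p_1+p_2+T)$ parameters. If $p_1=p_2=T=p$, one may hope to reach levels near $p^{-2}$, although a typical single series has no observation in its tail once $\tau\ll p^{-1}$. The question is how much of this range an efficient algorithm can reach.

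For computation, the closest results concern other tensor models. Shen and Xia (2023) analyze check-loss tensor decomposition at a fixed level under a moment condition. Zhang and Xia (2018) and Han, Chen, Yang and Zhang (2024) find computational barriers caused by weak factors. In noisy tensor completion, Barak and Moitra (2016) tie the sample size $p^{3/2}$ to random XOR formulas. Xia, Yuan and Zhang (2021) and Cai, Li, Poor and Chen (2022) obtain rates that are optimal up to logarithms from $p^{3/2}\operatorname{polylog}p$ entries. Stephan and Zhu (2024) obtain weak recovery above a threshold multiple of $p^{3/2}$, and consistency when that multiple diverges. Li (2025) shows that any positive multiple of the critical signal strength suffices for polynomial-time recovery of a rank-one sign tensor in Gaussian noise. Mao (2026) and Schmidhuber and Hastings (2026) give corresponding logarithm-free trade-offs for noisy XOR. The recovery results just listed for completion, Gaussian noise and XOR concern data with a low-rank or nearly low-rank mean. A quantile restriction provides no such mean. The data need not be integrable, and the expected score is the estimation error multiplied entrywise by unknown densities.

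Our main result, Theorem \ref{main}, is a polynomial-time estimator that attains the minimax rate $(\tau L^2)^{-1/2}$ for $\tau\ge\epsilon n^{-1/2}$, with any fixed $\epsilon>0$. It requires independent errors, strong bounded factors, densities of order $\tau$, polynomially related dimensions, and the necessary condition $\tau L^2\to\infty$. Theorem \ref{hard} shows that the exponent $1/2$ cannot be improved unless planted noisy XOR is easier than is conjectured. As a by-product, bounded, incoherent and well-conditioned arrays of fixed rank, with polynomially related dimensions, can be completed at a logarithm-free rate from $\epsilon\sqrt n$ noisy entries, provided that this number far exceeds the largest dimension.

The key step, Theorem \ref{array}, estimates the mean of a sparse binary array of arbitrary rank. It builds on self-avoiding walk statistics (Hopkins and Steurer, 2017; Ding, Hopkins and Steurer, 2020), on color coding (Alon, Yuster and Zwick, 1995), and on the idea of Li (2025) of chaining blocks drawn from a superexponentially large family of hypergraphs. The new ingredient is to take as this family the Gaussian moment expansion of a positive semidefinite matrix. That matrix dominates every rank-one correlation of the array, so the signal cannot cancel.

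Section 2 describes the model and the algorithms. Section 3 states the assumptions and the rates. Section 4 gives the computational limits, Section 5 treats missing values, and Section 6 concludes. The theorems are proved in the Supplementary Material at the end.

\section{Model and Methodology}

Treating the factors as fixed, the model is
\begin{equation}\label{model}
\PP(X_{ijt}\le\theta_{ijt})=\tau,\qquad (\theta_{ijt})_{i,j}=\bR\bF_t\bC',
\end{equation}
where $\bR$ is $p_1\times k_1$ and $\bC$ is $p_2\times k_2$. The level $\tau\in(0,1/2]$ may depend on the dimensions, and the parameters may depend on $\tau$. The upper tail is handled by changing signs. The array $\Theta=(\theta_{ijt})$ is the common component.

Write $\omega=(i,j,t)$ for a cell, $p_3=T$, and
\[
L^2=n/p_{\max},\qquad r_n=(\tau L^2)^{-1/2}.
\]
For an array $A$, let $A_{(m)}$ be its $p_m\times(n/p_m)$ unfolding and let $A(x,y,z)=\sum A_{ijt}x_iy_jz_t$. We use the norms
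\[
\|A\|_n=\|A\|_F/\sqrt n,\qquad \|A\|_\sigma=\max_{\|x\|=\|y\|=\|z\|=1}A(x,y,z).
\]
For matrices, $\|\cdot\|$ is the operator norm. All projectors are orthogonal. A projector $P_m$ on $\mathbb R^{p_m}$ acts on the $m$-th index of an array, and $P_m^\perp=I-P_m$.

The method uses an interval $\I$ containing the quantiles, a bound $k$ on the factor numbers, and the constant $B\ge1$ of Assumption \ref{ass} below. Put $\bar B=1+2B^2$, and let $\cl(u)$ be the point of $\I$ nearest to $u$. The expected check-loss score, rescaled and extended linearly outside $\I$, is the array
\begin{equation}\label{score}
\psi(A)_\omega=\tau^{-1}\PP\{X_\omega\le\cl(A_\omega)\}-1+A_\omega-\cl(A_\omega).
\end{equation}
Algorithm 1 first takes a bounded number of gradient steps, estimating $\psi(A)$ in spectral norm by Algorithm 2. It then takes projected steps on geometrically growing subsamples. Its tuning constants $J,w,\eta,\eta_1$ depend only on $B$ and $k$, and are chosen in Section \ref{pmain}.

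\medskip\hrule\smallskip
\noindent{\bf Algorithm 1.} Estimation of the loadings and factors.
\smallskip\hrule\smallskip

\noindent{\bf Step I:} draw independent uniform variables $\zeta_\omega$ on $[0,1]$, and set $A=0$.

\noindent{\bf Step II:} for $h=0,\dots,J-1$, do the following. Apply Algorithm 2 to
\[
b_\omega=\one\{hw<\zeta_\omega\le(h+1)w,\ X_\omega\le\cl(A_\omega)\},\qquad q=\bar B\tau w/(1-hw),
\]
with $w\epsilon$ in place of $\epsilon$. From its output $\hat M$, form $\tilde\psi=\bar B\hat M-1+A-\cl(A)$ entrywise. Let $P_m$ project on the span of the columns of $A_{(m)}$ and of the left singular vectors of $\tilde\psi_{(m)}$ with singular value above $\eta_1\sqrt n$. Replace $A$ by $A-B^{-3}P_1P_2P_3\tilde\psi$.

\noindent{\bf Step III:} for $m=1,2$, let $\tilde k_m$ be the number of singular values of $A_{(m)}$ above $\sqrt n/(2B)$, truncated to $[1,k]$. Put $\tilde k_3=\tilde k_1\tilde k_2$.

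\noindent{\bf Step IV:} put $\lambda=1-1/(32B^2)$ and $J_*=\lceil\log r_n/\log\lambda\rceil$. Let $w_s=(1-\lambda)\lambda^{J_*-s}/4$ and $t_s=1/4+\sum_{1\le u<s}w_u$. For $s=1,\dots,J_*$, let $P_m$ project on the leading $\tilde k_m$ left singular vectors of the current $A_{(m)}$, set
\begin{align*}
\Pi&=P_1P_2+P_1P_3+P_2P_3-2P_1P_2P_3,\\
\hat\psi_\omega&=w_s^{-1}\one\{t_s<\zeta_\omega\le t_s+w_s\}\big[\tau^{-1}\one\{X_\omega\le\cl(A_\omega)\}-1\big]+A_\omega-\cl(A_\omega),
\end{align*}
and replace $A$ by $\Pi\{A-\hat\psi/(2B)\}$.

\noindent{\bf Step V:} return $\tilde\Theta=A$. The columns of $\tilde\bR/\sqrt{p_1}$ and $\tilde\bC/\sqrt{p_2}$ are the leading $\tilde k_1$ and $\tilde k_2$ left singular vectors of $A_{(1)}$ and $A_{(2)}$, and $\tilde\bF_t=\tilde\bR'A_{\cdot\cdot t}\tilde\bC/(p_1p_2)$.
\smallskip\hrule\medskip

Algorithm 2 takes independent Bernoulli variables with $\E b_\omega=qM_\omega$, where $q$ is known and $M_\omega\in[0,1]$. In this algorithm and its analysis only, we reorder the modes so that $p_1\le p_2\le p_3$. For an array $G$, a mode $m\in\{1,2\}$ and a vector $g\in\mathbb R^{p_{3-m}}$, let $G_g$ be the $p_m\times p_3$ matrix obtained by contracting mode $3-m$ with $g$. Define
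\begin{equation}\label{S}
S_m(G)=\frac{\E_g\big[(G_gG_g')^d\big]}{(2d-1)!!},\qquad g\sim\mathcal N(0,I).
\end{equation}
By the Gaussian moment formula, this is a sum over pairings of the $2d$ factors. For fixed $d$ it can be evaluated in $n^{O(d)}$ operations.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 2.} Estimation of $M$ in spectral norm.
\smallskip\hrule\smallskip

\noindent Given $\alpha,\epsilon>0$ and $\eta\in(0,1/e]$, set
\[
\nu=\frac{\alpha}{100},\quad d=\lceil200\epsilon^{-2}\eta^{-6/\nu}\rceil,\quad
\ell=\Big\lfloor\frac{\nu\log n}{4d\log(1/\eta)}\Big\rfloor,\quad N=2d\ell,\quad N_*=\frac{3N}2+1.
\]

\noindent{\bf Step I:} put $q_0=1-(1-q)^{1/6}$. If $b_\omega=1$, draw six independent Bernoulli$(q_0)$ variables conditioned not to be all zero. Otherwise take six zeros. Divide by $q_0\sqrt n$ to obtain arrays $Y^1,\dots,Y^6$, and put $H_a=Y^a_{(3)}$.

\noindent{\bf Step II:} give each of the $p_1+p_2+p_3$ indices an independent uniform color in $\{1,\dots,N_*\}$. For a set $\mathcal C$ of colors, let $Y^{1,\mathcal C}$ equal $Y^1$ on cells whose three colors lie in $\mathcal C$, and zero elsewhere. For $m=1,2$, compute
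\[
\hat Q_m=\frac{N_*^{N_*}}{N_*!}\sum_{\mathcal C}(-1)^{N_*-|\mathcal C|}S_m(Y^{1,\mathcal C})^\ell.
\]

\noindent{\bf Step III:} form
\[
Z_1=(I\otimes\hat Q_2)'H_2'H_3(\hat Q_1\otimes\hat Q_2),\qquad
Z_2=(\hat Q_1\otimes I)'H_2'H_3(\hat Q_1\otimes\hat Q_2).
\]
Reshape $Z_m$ so that its $p_m$ rows correspond to the index carried by the identity factor. Let $U_m$ project on its left singular vectors with singular value above $n^{-4\nu}$.

\noindent{\bf Step IV:} put $U=U_1\otimes U_2$. Let $W$ project on the right singular vectors of $UH_4'H_5U$ with singular value above $\eta^2$. Return the array $\hat M$ with $\hat M_{(3)}=\sqrt n\,H_6W$.
\smallskip\hrule\medskip

Step I of Algorithm 2 is a form of Bernoulli cloning (Brennan, Bresler and Huleihel, 2019). Step IV of Algorithm 1 is a variant of tangent-space gradient descent (Kressner, Steinlechner and Vandereycken, 2014). Running times count arithmetic operations, comparisons and random draws, with singular value decompositions charged their usual polynomial cost.

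\section{Estimation of the Factor Spaces}

\begin{assumption}\label{ass}
The constants $B\ge1$ and $k$, and the closed interval $\I\subset[-B,B]$, are fixed and known. Model (\ref{model}) holds, and:
\begin{enumerate}
\item We have $1\le k_1,k_2\le k$, $\bR'\bR=p_1I$ and $\bC'\bC=p_2I$. The entries of $\bR,\bC,\bF_t$ lie in $[-B,B]$, and those of $\Theta$ lie in $\I$. The eigenvalues of $T^{-1}\sum_t\bF_t\bF_t'$ and $T^{-1}\sum_t\bF_t'\bF_t$ are at least $B^{-2}$.
\item On $\I$, each $X_\omega$ has a density with values in $[\tau/B,B\tau]$.
\item The $X_\omega$ are independent.
\end{enumerate}
\end{assumption}

For fixed $\tau$, these conditions follow from Assumption 3.1 of Kong et al.\ (2022) and the upper density bound in their Theorem 4.2. The densities may be discontinuous and may differ from cell to cell. No moment is required.

For vanishing $\tau$, a density of order $\tau$ is the usual scaling for intermediate quantiles (Chernozhukov, 2005). It holds for a bounded location array plus logistic noise, after subtracting the $\tau$-quantile of the noise. It also holds, for $\tau\le1/4$ and $\I=[-2,-1/2]$, for Student noise multiplied by a scale array with entries in $[1/2,2]$, after dividing by the absolute $\tau$-quantile of the noise.

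We first record the statistical benchmark. Let $\hat\Theta$ minimize $\sum_\omega\rho_\tau(X_\omega-A_\omega)$ over the arrays $A$ allowed by Assumption \ref{ass}-1, where $\rho_\tau(u)=(\tau-\one\{u\le0\})u$. Below, suprema are over the distributions satisfying Assumption \ref{ass}. The letters $c,C$ denote positive constants that depend only on $B$ and $k$.

\begin{theorem}\label{bench}
(a) For all $x\ge1$, $\sup\PP(\|\hat\Theta-\Theta\|_n>xr_n)\le C/x$.

(b) If $\I=[-1,1]$ and $B\ge4$, every estimator $\check\Theta$ satisfies
\[
\sup\PP\big(\|\check\Theta-\Theta\|_n\ge c\min\{1,r_n\}\big)\ge1/8.
\]
\end{theorem}

The main result attains this rate without solving the nonconvex minimization.

\begin{theorem}\label{main}
Fix $\alpha>0$ and $\epsilon\in(0,1]$. Suppose that Assumption \ref{ass} holds and that, as $n\to\infty$,
\[
p_{\min}\ge n^\alpha,\qquad \tau\ge\epsilon n^{-1/2},\qquad \tau L^2\to\infty.
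\]
For large $n$, Algorithm 1 runs in time $n^{C_*/\epsilon^2}$, where $C_*$ depends only on $B,k,\alpha$. Uniformly over the model, $\PP(\tilde k_1=k_1,\tilde k_2=k_2)\to1$ and
\[
\|\tilde\Theta-\Theta\|_n=O_p\big((\tau L^2)^{-1/2}\big).
\]
On the event that the factor numbers are correct, there are orthogonal matrices $O_1,O_2$ with
\[
\frac{\|\tilde\bR-\bR O_1\|_F}{\sqrt{p_1}}+\frac{\|\tilde\bC-\bC O_2\|_F}{\sqrt{p_2}}
+\Big(\frac1T\sum_t\|\tilde\bF_t-O_1'\bF_tO_2\|_F^2\Big)^{1/2}=O_p\big((\tau L^2)^{-1/2}\big).
\]
\end{theorem}

For fixed $\tau$, this gives the rate of Kong et al.\ (2022) for an estimator that is provably computable. A smaller $\epsilon$ increases the running time but does not change the rate. If one dimension is at least the product of the other two, then $L^2\le\sqrt n$, and the condition $\tau\ge\epsilon n^{-1/2}$ follows from $\tau L^2\to\infty$. For such shapes, with $p_{\min}\ge n^\alpha$, every level that can be estimated consistently can be estimated optimally in polynomial time.

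Theorem \ref{main} rests on the following result, in which $M$ has no structure beyond boundedness.

\begin{theorem}\label{array}
Fix $\alpha,\epsilon>0$ and $\eta\in(0,1/e]$. Let $b_\omega$ be independent Bernoulli variables with means $qM_\omega$, where $M_\omega\in[0,1]$. Suppose that $p_{\min}\ge n^\alpha$, $\epsilon n^{-1/2}\le q\le1/2$ and $qL^2\to\infty$. Then Algorithm 2 runs in time $n^{O(d)}$ and, with probability tending to one uniformly in $M$,
\[
\|\hat M-M\|_\sigma\le9\eta\sqrt n,\qquad \|\hat M\|_n\le2.
\]
\end{theorem}

\section{Computational Limits}

In this section $\I=[-1,1]$ and $B\ge4$. For $|\theta|\le1/3$, let $\mathsf P_\theta$ have density
\begin{equation}\label{law}
\tau\Big(1+\frac{2\theta}{1-\theta^2}\,u\Big)\one\{|u|\le1\}+(1-2\tau)\one\{2\le u\le3\}.
\end{equation}
It gives mass $\tau$ to $(-\infty,\theta]$, and its density on $\I$ lies in $[\tau/4,7\tau/4]$. For sign vectors $x,y,z$, take independent observations
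\begin{equation}\label{plant}
X_{ijt}\sim\mathsf P_{x_iy_jz_t/3}.
\end{equation}
This model satisfies Assumption \ref{ass} with one strong factor. At every level $u$, its quantiles have the form $a(u)+b(u)x_iy_jz_t$, with $b(u)=0$ for $u\ge2\tau$. It is therefore a matrix quantile factor model at all levels, whose nonconstant factor acts only in the tail.

The planted noisy $K$-XOR problem on $Kp$ variables is as follows. Each $K$-subset of the variables is revealed independently with probability $q$, together with a sign. Under the null, the signs are independent and uniform. Under the alternative, the variables have hidden uniform signs, and each revealed sign is their product over the subset, flipped independently with probability $1/8$.

\begin{hypothesis}\label{xor}
Fix $K\ge3$ and $\gamma>0$. Along no sequence $p\to\infty$ with $q\le p^{-K/2-\gamma}$ are there randomized polynomial-time tests, possibly nonuniform, whose two error probabilities tend to zero.
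\end{hypothesis}

This is an unproved but standard assumption in average-case complexity; see Feige (2002), Alekhnovich (2003), Feldman, Perkins and Vempala (2018) and Bresler and Harbuzova (2026). It is understood in the same model of computation as the estimators.

\begin{theorem}\label{hard}
Assume Hypothesis \ref{xor}. Let $n\tau\to\infty$ and $\tau\le n^{-1/2-\gamma}$ for a fixed $\gamma>0$. Then every randomized polynomial-time estimator $\check\Theta$ satisfies
\[
\liminf_{n\to\infty}\ \sup\PP(\|\check\Theta-\Theta\|_n>1/6)>0.
\]
\end{theorem}

The reduction adapts the link between XOR formulas and tensor completion found by Barak and Moitra (2016). Here no entry is missing, and the sparsity comes from the quantile level.

When $L^{-2}\ll\tau\le n^{-1/2-\gamma}$, the check-loss minimizer is consistent by Theorem \ref{bench}. Under the hypothesis, therefore, no polynomial-time method approximates it with uniformly vanishing error. This includes alternating quantile regression with polynomially many iterations and restarts.

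The table summarizes the case $p_1=p_2=T=p$. Its first line is Theorem \ref{bench} applied with dimensions $(p^2,1,p)$.
\begin{center}
\begin{tabular}{ll}
\hline
Model and method & Uniform consistency\\\hline
Vector model, any estimator & if and only if $\tau p\to\infty$\\
Matrix model, any estimator & if and only if $\tau p^2\to\infty$\\
Matrix model, polynomial time & holds if $\tau\ge\epsilon p^{-3/2}$\\
 & fails if $\tau\le p^{-3/2-\gamma}$, under Hypothesis \ref{xor}\\\hline
\end{tabular}
\end{center}

There is also an unconditional bound for a restricted class of procedures, obtained by the low-degree method (Kunisky, Wein and Bandeira, 2022). Let $\PP_1$ be (\ref{plant}) with independent uniform signs. Let $\QQ$ be the law without a tail factor, under which the $X_\omega$ are i.i.d.\ from $\mathsf P_0$.

\begin{theorem}\label{low}
Let $f$ be a sum of $\QQ$-square-integrable functions, each depending on at most $D$ observations. If $n\tau^2D\le1$, then
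\[
(\E_{\PP_1}f-\E_\QQ f)^2\le n\tau^2D\,\operatorname{Var}_\QQ(f).
\]
\end{theorem}

At $\tau=\epsilon n^{-1/2}$, a statistic must thus have degree at least $\epsilon^{-2}$ before the tail factor can shift its mean by one standard deviation. The same power of $\epsilon$ appears in the running time of Theorem \ref{main}.

\section{Missing Values}

Randomly missing entries are a special case of the tail problem.

\begin{corollary}\label{miss}
Suppose that each cell is observed with known probability $\pi$, independently of the data and of the other cells.

(a) Under Assumption \ref{ass}, Theorem \ref{main} holds with $\pi\tau$ in place of $\tau$.

(b) Suppose instead that the $X_\omega\in[-B,B]$ are independent and that their means form an array $\Theta$ as in Assumption \ref{ass}-1. If $p_{\min}\ge n^\alpha$, $\pi n\ge\epsilon\sqrt n$ and $\pi n/p_{\max}\to\infty$, then a polynomial-time estimator satisfies $\|\tilde\Theta-\Theta\|_n^2=O_p\{p_{\max}/(\pi n)\}$.
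\end{corollary}

For (a), replace each missing value by $B+1$. The new data satisfy Assumption \ref{ass} at level $\pi\tau$. For (b), add independent uniform noise on $[-2B,2B]$. The distribution function on $[-B,B]$ becomes $1/2+(u-\theta_\omega)/(4B)$, so (a) applies with $\tau=1/2$ and constant $2B$.

For fixed rank and bounded noise of constant order, part (b) removes the logarithms from both the sample size and the error in the completion results cited in the Introduction. It also removes the threshold constant. Several of those results allow growing rank or vanishing noise, for which we claim no improvement.

\section{Conclusion and Discussion}

Under Assumption \ref{ass} and for polynomially related dimensions, the matrix quantile factor model can be fitted at the minimax rate in polynomial time at all consistently estimable levels $\tau\ge\epsilon n^{-1/2}$. Under Hypothesis \ref{xor}, the exponent $1/2$ is best possible.

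Three questions remain. First, the exponent $C_*$ is very large, so our algorithm establishes feasibility and is not proposed for routine use. We have not proved that the alternating algorithm converges from a random start. Second, when $\tau\sqrt n\to0$ more slowly than every power of $n$, the only evidence of hardness given here is Theorem \ref{low}. Third, we have not treated dependent errors, adaptation to $B$ and $\I$, or limit distributions.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We write w.h.p.\ for ``with probability tending to one, uniformly over the model''. Put $P_1^0=\bR\bR'/p_1$ and $P_2^0=\bC\bC'/p_2$. The entries of $P_m^0$ are at most $kB^2/p_m$ in absolute value. Assumption \ref{ass} gives $\PP(X_\omega\le\max\I)\le\bar B\tau$.

\section{Proof of Theorem \ref{bench}}

{\bf Part (a).} Let $A$ be admissible and put $\Delta=A-\Theta$. The excess loss in cell $\omega$ is
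\[
-\tau\Delta_\omega+(\theta_\omega+\Delta_\omega-X_\omega)_+-(\theta_\omega-X_\omega)_+.
\]
Its mean is at least $\tau\Delta_\omega^2/(2B)$. Its random part is $1$-Lipschitz in $\Delta_\omega$, and vanishes unless $b_\omega=\one\{X_\omega\le\max\I\}$ equals one. By symmetrization and contraction, the expected supremum of the absolute centered excess loss over $\|\Delta\|_n\le r$ is at most
\begin{equation}\label{rad}
4\,\E\sup_{\|\Delta\|_n\le r}\Big|\sum_\omega\sigma_\omega b_\omega\Delta_\omega\Big|,
\end{equation}
where the $\sigma_\omega$ are independent uniform signs.

Write $A_{\cdot\cdot t}=\bar\bR\bar\bF_t\bar\bC'$ and $D_t=\bR'\Delta_{\cdot\cdot t}\bC/(p_1p_2)$. Then
\[
\Delta_{\cdot\cdot t}=(P_1^{0\perp}\bar\bR)\bar\bF_t\bar\bC'+(P_1^0\bar\bR)\bar\bF_t(P_2^{0\perp}\bar\bC)'+\bR D_t\bC'.
\]
All nine factors have entries bounded by $C$. Since $P_m^{0\perp}A=P_m^{0\perp}\Delta$, the eigenvalue condition gives $\|P_1^{0\perp}\bar\bR\|_F\le Br\sqrt{p_1}$ and $\|P_2^{0\perp}\bar\bC\|_F\le Br\sqrt{p_2}$. Also $\sum_t\|D_t\|_F^2\le Tr^2$. Hence $\Delta$ is a sum of at most $3k^2$ arrays $C\,x\otimes y\otimes z$. In each, the three vectors have entries in $[-1,1]$, and one of them, in mode $m$ say, has Euclidean norm at most $r\sqrt{p_m}$.

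Consider $m=1$; the other cases are identical. Put $d_i=\sum_{j,t}b_{ijt}$ and $\bar d=\bar B\tau n/p_1$, so that $\operatorname{Var}d_i\le\E d_i\le\bar d$. We have
\[
d_i\one\{d_i>2\bar d\}\le2(d_i-\E d_i)^2/\bar d.
\]
Thus the rows with $d_i>2\bar d$ contribute at most $Cp_1$ to (\ref{rad}).

On the other rows, multilinearity allows us to take $y,z$ to be sign vectors. At the cost of a factor $2r\sqrt{p_1}$, we may take $x$ in a $1/2$-net of the unit sphere, of size at most $5^{p_1}$. Given $b$, each resulting sum is sub-Gaussian with variance proxy $2\bar d$, and there are at most $e^{Cp_{\max}}$ such sums. Consequently (\ref{rad}) is at most
\[
C\big(r\sqrt{\tau np_{\max}}+p_{\max}\big)\le C\tau n\,rr_n\qquad(r\ge r_n).
\]
The minimizer has nonpositive excess loss, so Markov's inequality gives $\PP(r/2<\|\hat\Theta-\Theta\|_n\le r)\le Cr_n/r$. Summing over $r=2^jxr_n$, $j\ge1$, proves (a).

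\medskip\noindent{\bf Part (b).} Put $g=c_0\min\{1,r_n\}$ with $c_0\le1/12$. On the $l$-th slice along the longest mode, let the observations have law $\mathsf P_{1/4+ga_l}$, where the $a_l$ are independent fair bits. Every choice of bits satisfies Assumption \ref{ass} with $k_1=k_2=1$.

Changing one bit affects $L^2$ observations. By (\ref{law}), the Kullback--Leibler divergence is at most $CL^2\tau g^2$, which is at most $1/2$ for small $c_0$. By Pinsker's inequality, every guess of a bit is wrong with probability at least $1/4$. So, with probability at least $1/8$, at least one eighth of the guesses are wrong. Guess $a_l$ by comparing the average of $\check\Theta$ on slice $l$ with $1/4+g/2$. On the event just described, $\|\check\Theta-\Theta\|_n^2\ge g^2/32$. \done

\section{Proof of Theorem \ref{main}}\label{pmain}

We use Theorem \ref{array}, which is proved in the next section. For a step that samples the labels just above $t$, the \emph{past} consists of the labels and observations of the cells with $\zeta_\omega\le t$, and the earlier auxiliary draws. Given the past, the other cells are independent, their observations have their original laws, and their labels are independent of the observations and uniform on $(t,1]$. Throughout, $\Delta=A-\Theta$, $A^+$ is the next iterate, and $\varrho_0=1/(512B^3)$.

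\subsection{The global stage}

\begin{lemma}\label{global}
The tuning constants can be chosen, depending only on $B$ and $k$, so that $\|A-\Theta\|_n\le\varrho_0$ w.h.p.\ at the end of Step II.
\end{lemma}

\noindent{\bf Proof.} Require $Jw\le1/(2\bar B)$. Then $w\tau\le q\le1/2$ in each round, and Step II uses only labels below $1/4$. W.h.p.\ it uses at most $2Jwn$ cells.

Given the past, the $b_\omega$ are independent with means $qM_\omega$. Here $M_\omega=\PP\{X_\omega\le\cl(A_\omega)\}/(\bar B\tau)\in[0,1]$ on unused cells, with $A$ held fixed, and $M_\omega=0$ on used cells. By Theorem \ref{array}, w.h.p.\ in all $J$ rounds,
\begin{equation}\label{oracle}
\|\tilde\psi-\psi(A)\|_\sigma\le\eta_0\sqrt n,\qquad \|\tilde\psi\|_n\le2\bar B+1+\|\Delta\|_n,
\end{equation}
where $\eta_0=\bar B(9\eta+\sqrt{2Jw})$. We will take $\eta_0\le\eta_1$.

As long as $\|\Delta\|_n\le B$, each round adds at most $C/\eta_1^2$ dimensions in each mode. The $P_m$ therefore have rank at most $\bar k=CJ/\eta_1^2$. Write $P=P_1P_2P_3$ and $\psi=\psi(A)$. Expanding in orthonormal bases of the three ranges gives
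\[
\|P(\tilde\psi-\psi)\|_n\le\bar k^{3/2}\eta_0.
\]
By construction $\|P_m^\perp\tilde\psi\|_\sigma\le\eta_1\sqrt n$. Since the $P_m$ do not increase $\|\cdot\|_\sigma$, (\ref{oracle}) yields $\|\psi-P\psi\|_\sigma\le5\eta_1\sqrt n$.

By (\ref{score}), $\psi_\omega$ equals $\Delta_\omega$ times a number in $[1/B,B]$. The array $\Theta$ is a sum of at most $k^2$ rank-one arrays, each of Frobenius norm at most $B\sqrt n$. As $PA=A$,
\[
\langle P\psi,\Delta\rangle=\langle\psi,\Delta\rangle+\langle\psi-P\psi,\Theta\rangle\ge B^{-1}\|\Delta\|_F^2-5k^2B\eta_1n.
\]
Together with $\|P\psi\|_F\le B\|\Delta\|_F$, this gives
\[
\|\Delta-B^{-3}P\psi\|_n^2\le(1-B^{-4})\|\Delta\|_n^2+10k^2\eta_1.
\]
Therefore
\[
\|A^+-\Theta\|_n\le(1-B^{-4}/2)\|\Delta\|_n+(10k^2\eta_1)^{1/2}+\bar k^{3/2}\eta_0.
\]
First choose $J$ with $B(1-B^{-4}/2)^J\le\varrho_0/2$. Then choose $\eta_1$, and finally $\eta$ and $w$, so that the last two terms sum to at most $\varrho_0B^{-4}/4$. Initially $\|\Delta\|_n\le B$. The recursion preserves this bound and gives the claim after $J$ rounds. \done

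For $m=1,2$, the matrix $\Theta_{(m)}$ has exactly $k_m$ nonzero singular values, all at least $\sqrt n/B$. By Weyl's inequality, Step III returns the true factor numbers on the event of Lemma \ref{global}.

\subsection{The local stage}

Let $\Pi^0=I-P_1^{0\perp}P_2^{0\perp}$, viewed as a projector on $\mathbb R^n$. Its columns $u_\omega$ satisfy $\|u_\omega\|^2\le C/p_{\min}$. The matrix Chernoff inequality (Tropp, 2012) says the following. If independent positive semidefinite matrices of order at most $n$ have norms at most $R$, and their expected sum has least eigenvalue $\mu$, then their sum has least eigenvalue at least $\mu/2$ with probability at least $1-ne^{-\mu/(8R)}$. Apply it to $\one\{\zeta_\omega>1/2\}u_\omega u_\omega'$ on the range of $\Pi^0$. It shows that w.h.p.
\begin{equation}\label{rip}
\sum_{\zeta_\omega>1/2}Z_\omega^2\ge\tfrac14\|Z\|_F^2\quad\text{for all $Z$ in the range of $\Pi^0$.}
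\end{equation}

Consider round $s$ of Step IV, and note that $t_s+w_s\le1/2$. The numbers $\cl(A_\omega)-\theta_\omega$ and $A_\omega-\cl(A_\omega)$ never have opposite signs, and they sum to $\Delta_\omega$. Hence
\[
\hat\psi_\omega=D_\omega\Delta_\omega+E_\omega,
\]
where $D_\omega\in[0,2B]$, and $D_\omega\ge1/B$ whenever $\zeta_\omega>t_s$. Given the past, the $E_\omega$ are independent and centered, with variances at most $C/(\tau w_s)$. The operator $\Pi$ is a projector of rank at most $Cp_{\max}$ that is determined by the past. So $\xi_s=\|\Pi E\|_n$ satisfies
\begin{equation}\label{xi}
\E\xi_s^2\le Cr_n^2/w_s.
\end{equation}

We next derive a deterministic recursion. Suppose that (\ref{rip}) holds, that the factor numbers are correct, and that $\varrho=\|\Delta\|_n\le\varrho_0$. Since $\Theta_{(m)}$ has rank at most $\tilde k_m$, the Eckart--Young theorem gives $\|P_m^\perp A\|_n\le\varrho$. Using the singular value bound in modes $1$ and $2$, we obtain
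\begin{equation}\label{wedin}
\|P_m^\perp\Theta\|_n\le2\varrho\quad(m\le3),\qquad
\|P_m-P_m^0\|=\|P_m^\perp P_m^0\|\le2B\varrho\quad(m\le2).
\end{equation}
For $l\le2$ and $m\ne l$, it follows that $\|P_l^\perp P_m^\perp\Theta\|_n=\|P_l^\perp P_l^0P_m^\perp\Theta\|_n\le4B\varrho^2$. The identity
\[
I-\Pi=P_1^\perp P_2^\perp+P_1^\perp P_2P_3^\perp+P_1P_2^\perp P_3^\perp
\]
then gives $\|(I-\Pi)\Theta\|_n\le12B\varrho^2$.

Let $\Lambda$ be entrywise multiplication by $1-D_\omega/(2B)$. Then $\|\Lambda\|\le1$, and (\ref{rip}) gives $\|\Lambda\Pi^0\|^2\le1-1/(8B^2)$. The range of $\Pi$ lies in that of $I-P_1^\perp P_2^\perp$. By (\ref{wedin}), the latter projector is within $4B\varrho$ of $\Pi^0$. Thus
\[
\|\Pi\Lambda\|=\|\Lambda\Pi\|\le1-1/(16B^2)+4B\varrho.
\]
Since $A^+-\Theta=\Pi\Lambda\Delta-\Pi E/(2B)-(I-\Pi)\Theta$, we conclude that
\begin{equation}\label{rec}
\|A^+-\Theta\|_n\le\{1-1/(16B^2)+16B\varrho\}\varrho+\xi_s\le\lambda\varrho+\xi_s.
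\end{equation}

The choice of $J_*$ gives $\lambda^{J_*}\le r_n\le\lambda^{J_*-1}$. By (\ref{xi}), $\E\xi_s\le Cr_n\lambda^{-(J_*-s)/2}$, so $\sum_s\E\xi_s\le C\sqrt{r_n}\to0$. W.h.p.\ every $\xi_s$ is therefore at most $(1-\lambda)\varrho_0$, and all iterates stay within $\varrho_0$ of $\Theta$. Iterating (\ref{rec}), w.h.p.
\[
\|\tilde\Theta-\Theta\|_n\le\lambda^{J_*}\varrho_0+\sum_s\lambda^{J_*-s}\xi_s.
\]
The right side has expectation at most $Cr_n$, which proves the rate.

Apply (\ref{wedin}) to the last iterate. Aligning the principal vectors of the estimated and true spaces gives orthogonal $O_1,O_2$ for which the two normalized loading errors are at most $C\varrho$. The bound for the factors follows from
\[
\tilde\bF_t=\frac{\tilde\bR'\bR}{p_1}\,\bF_t\,\frac{\bC'\tilde\bC}{p_2}+\frac{\tilde\bR'\Delta_{\cdot\cdot t}\tilde\bC}{p_1p_2}.
\]
Finally, Step II makes $J$ calls to Algorithm 2 with $d=O(\epsilon^{-2})$, and Step IV has $O(\log n)$ rounds. This gives the running time. \done

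\section{Proof of Theorem \ref{array}}

Recall that now $p_1\le p_2\le p_3$, and note that $\alpha\le1/3$. All bounds in this section are for sufficiently large $n$. Since $2^{N_*}\le n$, the running time is $n^{O(d)}$.

\subsection{Six independent copies}

Let $\kappa_\omega$ be Bernoulli$(M_\omega)$ and let $\chi^1_\omega,\dots,\chi^6_\omega$ be Bernoulli$(q_0)$, all independent. The vector $(\kappa_\omega\chi_\omega^a)_{a\le6}$ is nonzero with probability $qM_\omega$. Given that it is nonzero, it has the law used in Step I. We may therefore represent
\[
Y^a_\omega=\frac{\kappa_\omega\chi^a_\omega}{q_0\sqrt n},\qquad G_\omega=\frac{\kappa_\omega}{\sqrt n}.
\]
Hoeffding's inequality and a union bound over $1/6$-nets of the three unit spheres give, w.h.p.,
\begin{equation}\label{latent}
\|G-M/\sqrt n\|_\sigma\le C\sqrt{p_3/n}\to0.
\end{equation}

From now on we condition on $\kappa$; all bounds are uniform in it. The six arrays are then independent, with independent entries and mean $G$. We have $|G_\omega|\le n^{-1/2}$, and $\E(Y_\omega^a)^2\le v:=1/(q_0n)$. As $q_0\ge q/6$,
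\begin{equation}\label{v}
v\le6/(\epsilon\sqrt n),\qquad p_3v\to0.
\end{equation}

\subsection{Walks}

Fix $m\in\{1,2\}$, put $m^*=3-m$, and write $S=S_m(G)$. A \emph{walk} $\mathsf w$ consists of:
\begin{itemize}
\item path labels $i_0,\dots,i_N$, lying in mode $m$ at even positions and in mode $3$ at odd positions;
\item a perfect matching of each of the $\ell$ consecutive blocks of $2d$ steps in $\{1,\dots,N\}$;
\item a label in mode $m^*$ for each matched pair of steps.
\end{itemize}
Step $h$ uses the cell $\omega_h$ determined by $i_{h-1}$, $i_h$ and the label of the pair containing $h$. A walk has $N_*$ labels. It is \emph{simple} if they are distinct, the three index sets being regarded as disjoint. It is \emph{colorful} if their colors are distinct.

Let $\E_{\mathsf w}$ denote the uniform average over walks. The Gaussian moment formula gives
\begin{equation}\label{wick}
(S^\ell)_{ij}=p_m^{-1}\,\E_{\mathsf w}\Big[\prod_{h=1}^N\sqrt n\,G_{\omega_h}\ \Big|\ i_0=i,\ i_N=j\Big].
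\end{equation}
Inclusion--exclusion in Step II retains exactly the walks that use all $N_*$ colors. Hence
\begin{equation}\label{Qhat}
(\hat Q_m)_{ij}=p_m^{-1}\,\E_{\mathsf w}[\Phi(\mathsf w)\mid i_0=i,\ i_N=j],
\end{equation}
where
\[
\Phi(\mathsf w)=\frac{N_*^{N_*}}{N_*!}\one\{\mathsf w\text{ is colorful}\}\prod_h\sqrt n\,Y^1_{\omega_h}.
\]

\begin{lemma}\label{pos}
Put $\delta=\eta^{2d}$, and let $\Pi_m$ project on the eigenvectors of $S$ with eigenvalue at least $\delta$. Then $\Pi_m$ has rank at most $1/\delta$, each such unit eigenvector $u$ satisfies $\|u\|_\infty\le\delta^{-1}p_m^{-1/2}$, and $\|\Pi_m^\perp G\|_\sigma\le\eta$.
\end{lemma}

\noindent{\bf Proof.} The matrix $S$ is positive semidefinite. By (\ref{wick}) for one block, $|S_{ij}|\le1/p_m$. Thus $\operatorname{tr}S\le1$ and $\|Su\|_\infty\le p_m^{-1/2}$, which prove the first two claims.

For unit vectors $x\in\mathbb R^{p_m}$ and $z\in\mathbb R^{p_3}$, Jensen's inequality gives
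\[
x'(G_gG_g')^dx\ge(x'G_gG_g'x)^d\ge(x'G_gz)^{2d}.
\]
The variable $x'G_gz$ is centered normal with standard deviation $\max_{\|y\|=1}x'G_yz$. Therefore $x'Sx\ge(x'G_yz)^{2d}$ for all unit $y,z$. If $\Pi_mx=0$, the left side is at most $\eta^{2d}$. \done

\begin{lemma}\label{var}
We have $\E\|\hat Q_m\|_F^2\le n^\nu$. Moreover, for all fixed vectors with $\|x\|_\infty,\|y\|_\infty\le p_m^{-1/2}$,
\[
\E\{x'(\hat Q_m-S^\ell)y\}^2\le n^{\nu-\alpha}.
\]
\end{lemma}

\noindent{\bf Proof.} Put $V=nv$ and $\beta=V^{-1}\sqrt{dn/(2e)}$. By (\ref{v}) and the choice of $d$, $\beta\ge\eta^{-3/\nu}$. Also $N\log(1/\eta)$ lies between $(\nu/3)\log n$ and $(\nu/2)\log n$. Consequently
\begin{equation}\label{par}
\beta^N\ge n,\qquad \delta^{-\ell}\le n^{\nu/2},\qquad e^{N_*}\le e\,n^{3\nu/4}.
\end{equation}

If $\mathsf w$ is not simple, then $\Phi(\mathsf w)=0$. If it is simple, its cells are distinct, so $\E\Phi(\mathsf w)=\prod_h\sqrt n\,G_{\omega_h}\in[0,1]$. If two simple walks share $a$ cells, then
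\begin{equation}\label{pair}
0\le\E\Phi(\mathsf w)\Phi(\tilde{\mathsf w})\le e^{N_*}V^a,
\end{equation}
because both are colorful with probability at most $N_*!/N_*^{N_*}$, and $N_*^{N_*}/N_*!\le e^{N_*}$. If the walks share no label, the two variables are independent.

Fix a simple walk $\tilde{\mathsf w}$ and draw $\mathsf w$ uniformly. For a set $\mathcal A$ of steps, let $\mathcal E_{\mathcal A}$ be the event that $\mathsf w$ is simple and that its cells at these steps are cells of $\tilde{\mathsf w}$. Suppose that $\mathcal A$ has $a$ elements, forming $r$ maximal runs of consecutive steps. We claim that
\begin{equation}\label{count}
V^a\,\PP_{\mathsf w}(\mathcal E_{\mathcal A})\le\beta^{-a}(2N/p_m)^r.
\end{equation}
On $\mathcal E_{\mathcal A}$, each run follows a subpath of $\tilde{\mathsf w}$, forwards or backwards. There are thus at most $(2N)^r$ choices for the injective map $\phi$ that sends $\mathcal A$ to the corresponding steps of $\tilde{\mathsf w}$. Fix $\phi$.

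A run of length $s$ prescribes $s+1$ alternating path labels. Since $p_m\le p_3$, this has probability at most $(p_mp_3)^{-s/2}p_m^{-1}$. Different runs involve disjoint positions. The path labels therefore contribute at most $(p_mp_3)^{-a/2}p_m^{-r}$.

The matching and its labels are independent of the path labels. Every pair of $\mathsf w$ that meets $\mathcal A$ has its label prescribed. A pair contained in $\mathcal A$ must be sent by $\phi$ to a pair of $\tilde{\mathsf w}$, because $\tilde{\mathsf w}$ is simple. There are at most $\lfloor a/2\rfloor$ such candidate pairs, and they are disjoint. A uniform matching of one block contains $j$ given disjoint pairs of that block with probability
\[
\frac1{(2d-1)(2d-3)\cdots(2d-2j+1)}\le\frac1{d(d-1)\cdots(d-j+1)}\le(e/d)^j.
\]
The bound $(e/d)^j$ extends to pairs in several blocks by independence. If exactly $j$ pairs lie inside $\mathcal A$, then $a-j$ pairs meet it. As $d\le p_{m^*}$, the contribution is at most
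\[
\sum_j\binom{\lfloor a/2\rfloor}{j}\Big(\frac ed\Big)^jp_{m^*}^{\,j-a}\le\Big(\frac{2e}{dp_{m^*}}\Big)^{a/2}.
\]
Multiplying the bounds proves (\ref{count}). Note also that at most $N^{2r}$ sets have $r$ runs.

For the first assertion, condition both walks on the same endpoints. Each endpoint touched by $\mathcal A$ multiplies the bound (\ref{count}) by at most $p_m$. Unless $\mathcal A$ contains all steps, it touches at most $\min\{r,2\}$ endpoints. By (\ref{Qhat}), (\ref{par}) and (\ref{pair}),
\[
p_m^2\,\E(\hat Q_m)_{ij}^2\le e^{N_*}\Big\{\sum_{r\ge0}(2N^3)^rp_m^{-(r-2)_+}+2Np_m\beta^{-N}\Big\}\le Ce^{N_*}N^6\le n^\nu.
\]
Summing over $i,j$ proves it.

For the second assertion, $x'\hat Q_my=\E_{\mathsf w}[p_mx_{i_0}y_{i_N}\Phi(\mathsf w)]$, with weights $|p_mx_{i_0}y_{i_N}|\le1$. By (\ref{wick}), the bias is at most the probability that a uniform walk is not simple, which is at most $N_*^2/p_{\min}$. Two independent walks share a label with probability at most $N_*^2/p_{\min}$. By (\ref{pair}) and (\ref{count}), the variance is at most
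\[
(e^{N_*}+1)\frac{N_*^2}{p_{\min}}+e^{N_*}\sum_{r\ge1}\Big(\frac{2N^3}{p_m}\Big)^r\le\frac{Ce^{N_*}N^3}{p_{\min}}.
\]
Now use (\ref{par}) and $p_{\min}\ge n^\alpha$. \done

\subsection{From walks to subspaces}

Let $K_m=\sum\mu^{-\ell}uu'$, summed over an orthonormal set of eigenpairs $(\mu,u)$ spanning the range of $\Pi_m$. Then $S_m(G)^\ell K_m=\Pi_m$ and $\|K_m\|\le n^{\nu/2}$. Put $\tilde\Pi_m=\hat Q_mK_m$.

Each of the $n/p_m$ columns of $G_{(m)}$ is $\sqrt{p_m/n}$ times a vector with entries bounded by $p_m^{-1/2}$. Lemmas \ref{pos} and \ref{var} therefore give
\[
\E\|G_{(m)}'(\tilde\Pi_m-\Pi_m)\|_F^2\le\delta^{-3}n^{2\nu-\alpha}.
\]
So w.h.p., for $m=1,2$,
\begin{equation}\label{good}
\|\hat Q_m\|_F\le n^\nu,\qquad \|\tilde\Pi_m\|\le n^{2\nu},\qquad
\|G_{(m)}'(\tilde\Pi_m-\Pi_m)\|_F\le n^{2\nu-\alpha/2}.
\end{equation}
Condition on $Y^1$ and the colors, on this event.

Put $H=G_{(3)}$, so that $\|H\|_F\le1$. If a matrix $E$ has independent centered entries with variances at most $v$, then $\E\|D_1ED_2\|_F^2\le v\|D_1\|_F^2\|D_2\|_F^2$ for fixed $D_1,D_2$. Apply this to the three uncorrelated error terms in $H_a'H_b-H'H$, where $a\ne b$. We obtain
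\begin{equation}\label{gram}
\E\|D_1'(H_a'H_b-H'H)D_2\|_F^2\le(2v+p_3v^2)\|D_1\|_F^2\|D_2\|_F^2.
\end{equation}
Since $n\ge p_1p_2^2$, (\ref{v}) gives $p_2(2v+p_3v^2)=O(n^{-\alpha/2})$. Replacing $H_2'H_3$ by $H'H$ therefore changes $Z_m$ by $O_p(n^{3\nu-\alpha/4})=o_p(n^{-4\nu})$ in Frobenius norm. In particular, w.h.p.\ $\|Z_m\|_F\le2n^{3\nu}$, and so $U_m$ has rank at most $4n^{14\nu}$.

W.h.p., every unit vector $x$ with $U_1x=0$ also satisfies
\[
\|(x\otimes\hat Q_2)'H'H(\hat Q_1\otimes\hat Q_2)\|_F\le2n^{-4\nu}.
\]
Multiply on the left by $K_2'$ and on the right by $K_1\otimes K_2$. This replaces each $\hat Q_m$ by $\tilde\Pi_m$, and the bound remains $o(1)$. By (\ref{good}),
\[
\|H\{x\otimes(\tilde\Pi_2-\Pi_2)\}\|_F+\|H(\tilde\Pi_1\otimes\tilde\Pi_2-\Pi_1\otimes\Pi_2)\|_F\le3n^{4\nu-\alpha/2}\to0.
\]
Hence, uniformly over these $x$,
\begin{equation}\label{clean}
\|(x\otimes\Pi_2)'H'H(\Pi_1\otimes\Pi_2)\|_F=o(1).
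\end{equation}
Let $y$ be a unit vector in the range of $\Pi_2$, and put $z=H(x\otimes y)$. By (\ref{clean}) and Lemma \ref{pos},
\[
\|z\|^2=z'H(\Pi_1x\otimes\Pi_2y)+G(\Pi_1^\perp x,y,z)\le o(1)+\eta\|z\|.
\]
Thus $\|z\|\le\eta+o(1)$. Combining this with $\|\Pi_2^\perp G\|_\sigma\le\eta$ gives $\|U_1^\perp G\|_\sigma\le3\eta$. The same argument applies to $U_2$. Therefore, w.h.p.,
\begin{equation}\label{six}
\|G-U_1U_2G\|_\sigma\le6\eta.
\end{equation}

\subsection{The final projection}

We have $\|U\|_F^4\le256n^{56\nu}$ and $2v+p_3v^2=O(n^{-\alpha})$. Since $U$ is independent of $H_4$ and $H_5$, (\ref{gram}) gives
\[
\|U(H_4'H_5-H'H)U\|_F=o_p(1).
\]
W.h.p.\ the projector $W$ thus has rank at most $4/\eta^4$, and its range lies in that of $U$. Every unit vector $u$ in the range of $U-W$ satisfies $\|Hu\|^2\le\eta^2+o(1)$. Hence $\|H(U-W)\|\le2\eta$.

Given $W$,
\[
\E\|(H_6-H)W\|_F^2\le p_3v\operatorname{rank}(W)\to0.
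\]
The spectral norm of an array is at most the operator norm of any unfolding. Combining these bounds with (\ref{latent}) and (\ref{six}), we get
\[
n^{-1/2}\|\hat M-M\|_\sigma\le8\eta+o_p(1),\qquad \|\hat M\|_n\le1+o_p(1).
\]
This proves the theorem. \done

\section{Proofs of Theorems \ref{hard} and \ref{low}}

{\bf Proof of Theorem \ref{hard}.} Suppose that the supremum tends to zero along a subsequence. Put $K_0=\lceil3/\gamma\rceil$, $K=K_0+3$ and $p=\lceil n^{1/K_0}\rceil$. There are positive integers $a_1,a_2,a_3$ with sum $K$ and $p^{a_m}\ge p_m$.

Split the $Kp$ variables into $K$ groups of size $p$, and assign $a_m$ groups to mode $m$. Identify the indices of that mode with distinct choices of one variable from each assigned group. The cells then correspond to distinct $K$-subsets, and the product of the hidden signs in cell $(i,j,t)$ has the form $x_iy_jz_t$. Take an XOR instance with $q=4\tau$. Since $p^{(K+1)/2}=O(n^{1/2+2\gamma/3})$, we have $q\le p^{-K/2-1/2}$ for large $n$. The instance thus lies in the range of Hypothesis \ref{xor}.

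Assign each revealed cell to a training set or a test set by a fair coin. For a training cell with sign $s_\omega$, draw $X_\omega$ from the density $(1+s_\omega u)/2$ on $[-1,1]$. For all other cells, draw $X_\omega$ uniformly on $[2,3]$. Under the alternative and given the hidden signs, $\E s_{ijt}=\frac34x_iy_jz_t$. The data then have exactly the law (\ref{plant}).

Compute $\check\Theta$ and the statistic
\[
\mathcal S=\sum_{\omega\text{ in the test set}}s_\omega\operatorname{sign}(\check\theta_\omega),
\]
with $\operatorname{sign}(0)=1$. Condition on the training set, on $\check\Theta$ and, under the alternative, on the hidden signs. Each non-training cell is a test cell independently with probability $\tau_*=2\tau/(1-2\tau)$. So $\mathcal S$ has variance at most $\tau_*n$, and under the null it has mean zero.

Under the alternative, with probability tending to one, $\|\check\Theta-\Theta\|_n\le1/6$ and the training set has at most $n/6$ cells. At most $n/4$ of the estimated signs are then wrong. The mean of $\mathcal S$ is consequently at least
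\[
\tfrac34\tau_*(n/2-n/6)=\tau_*n/4.
\]
As $n\tau\to\infty$, Chebyshev's inequality shows that the test $\mathcal S>\tau_*n/8$ has vanishing error probabilities. It runs in time polynomial in $p$, which contradicts the hypothesis. \done

\medskip\noindent{\bf Proof of Theorem \ref{low}.} Put $\sigma_{ijt}=x_iy_jz_t$ and $h(u)=\frac34u\one\{|u|\le1\}$. Under $\QQ$, the $h(X_\omega)$ are independent, with mean zero and variance $3\tau/8$. The likelihood ratio is
\[
\E_\sigma\prod_\omega\{1+\sigma_\omega h(X_\omega)\}=\sum_{\mathcal A}m_{\mathcal A}\prod_{\omega\in\mathcal A}h(X_\omega),
\qquad m_{\mathcal A}=\E\prod_{\omega\in\mathcal A}\sigma_\omega\in\{0,1\},
\]
where $\mathcal A$ ranges over sets of cells. The terms are orthogonal, and those with $|\mathcal A|>D$ are orthogonal to $f$. By the Cauchy--Schwarz inequality,
\[
(\E_{\PP_1}f-\E_\QQ f)^2\le\operatorname{Var}_\QQ(f)\sum_{1\le|\mathcal A|\le D}m_{\mathcal A}\tau^{|\mathcal A|}.
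\]
Sets of odd size have $m_{\mathcal A}=0$. All mixed moments of the $\sigma_\omega$ are nonnegative, and the even moments of a sum of independent signs are at most the Gaussian ones. Hence
\[
\sum_{|\mathcal A|=2j}m_{\mathcal A}\le\frac{\E(\sum_\omega\sigma_\omega)^{2j}}{(2j)!}\le\frac{n^j\{(2j-1)!!\}^3}{(2j)!}\le(nj)^j.
\]
The sum above is therefore at most $\sum_{j\ge1}(n\tau^2D/2)^j\le n\tau^2D$. \done

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Alekhnovich, M. (2003). More on average case vs approximation complexity. \emph{FOCS}.
\item Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. \emph{Journal of the ACM} 42.
\item Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}.
\item Brennan, M., Bresler, G. and Huleihel, W. (2019). Universality of computational lower bounds for submatrix detection. \emph{COLT}.
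\item Bresler, G. and Harbuzova, A. (2026). Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
\item Cai, C., Li, G., Poor, H. V. and Chen, Y. (2022). Nonconvex low-rank tensor completion from noisy data. \emph{Operations Research} 70.
\item Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. \emph{Econometrica} 89.
\item Chernozhukov, V. (2005). Extremal quantile regression. \emph{Annals of Statistics} 33.
\item Ding, J., Hopkins, S. B. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. \emph{NeurIPS}.
\item Feige, U. (2002). Relations between average case complexity and approximation complexity. \emph{STOC}.
\item Feldman, V., Perkins, W. and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. \emph{SIAM Journal on Computing} 47.
\item Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. \emph{Annals of Statistics} 52.
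\item Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}.
\item Kong, X.-B., Liu, Y.-X., Yu, L. and Zhao, P. (2022). Matrix quantile factor model. arXiv:2208.08693.
\item Kressner, D., Steinlechner, M. and Vandereycken, B. (2014). Low-rank tensor completion by Riemannian optimization. \emph{BIT Numerical Mathematics} 54.
\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}. Springer.
\item Li, Z. (2025). A smooth computational transition in tensor PCA. arXiv:2509.09904.
\item Mao, S. (2026). Near optimal algorithms for noisy $k$-XOR under low-degree heuristic. arXiv:2604.10457.
\item Schmidhuber, A. and Hastings, M. B. (2026). The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672.
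\item Shen, Y. and Xia, D. (2023). Quantile and pseudo-Huber tensor decomposition. arXiv:2309.02698.
\item Stephan, L. and Zhu, Y. (2024). A non-backtracking method for long matrix and tensor completion. \emph{COLT}. arXiv:2304.02077.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
\item Xia, D., Yuan, M. and Zhang, C.-H. (2021). Statistically optimal and computationally efficient low rank tensor completion from noisy entries. \emph{Annals of Statistics} 49.
\item Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Transactions on Information Theory} 64.
\end{list}

\end{document}
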